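# A Short Proof of the Error and Convergence Results for Adaptive Aggregation in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short proof of the main results of Bertsekas and Castañon on adaptive aggregation for finite-state discounted policy evaluation. These are the error equation of an aggregation step, the reduction of its first term by the factor $2/m$ with $m\ge2$ groups, the resulting rate $2\alpha/m$ when the groups are unions of ergodic classes, and convergence of the safeguarded algorithm. The error equation is obtained by one subtraction, and no matrix inverse is manipulated. The same identity replaces the eigenvector analysis of the two-group case. We also repair the proof of their average cost lemma, and give four-state chains on which the method diverges when it is run on a fixed schedule without the safeguard.**

## I. Introduction

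LET $P$ be the transition matrix of a Markov chain on the states $1,\dots,n$, let $g$ be a vector of costs per stage, and let $\alpha\in(0,1)$ be a discount factor. The expected discounted cost $J^*$ is the unique solution of

$$J=T(J),\qquad\text{where } T(J)=g+\alpha PJ. \tag{1}$$

Policy iteration calls for solving such an equation for each policy that it generates. Successive approximation, which applies $T$ repeatedly, can be slow when $\alpha$ is near 1.

In [1], Bertsekas and Castañon accelerated it with occasional aggregation steps. Such a step sorts the states into $m\ge2$ groups by the value of the residual $T(J)-J$, and adds to $J$ a correction that is constant on each group. No statement in [1] is labeled a theorem. We take its main result to consist of the following assertions, in which the span of a vector means its largest coordinate minus its smallest.

1) The step is well defined, and the new residual is a sum $R_1+R_2$ of two explicit terms [1, Lemma 1 and (18)].

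2) The span of $R_1$ is at most $2/m$ times that of the old residual. A slightly better constant, depending on $n$, also holds [1, Lemma 2 and (30)].

3) If $P$ preserves the vectors that are constant on each group, then $R_2=0$. The step followed by one application of $T$ then multiplies the span of the residual by at most $2\alpha/m$ [1, (31) and Example 3].

4) With a safeguard on the timing of the aggregation steps, the algorithm converges for every $P$ [1, Section VII].

We prove all four with no added hypothesis. We do not treat the heuristic and experimental parts of [1], or its unproved remark on minimax optimality.

The simplification is in 1) and in what depends on it. The derivation in [1] solves for the correction, expresses the new error in terms of $J-J^*$, and converts the result to residuals through five equalities, four of which involve the inverse of the aggregate matrix. We never solve for the correction. Instead we observe that *the correction is the group average of a single vector $z$, and the new residual is $z$ minus its group average*. This gives 1) at once. It also gives the two-group formula of [1] without diagonalization, and it controls every iterate in 4), whereas the argument in [1] controls the iterates at which aggregation occurs. The proof of 2) in [1] is already very short. We keep its idea, and supply the refinement that was stated there without proof.

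Several authors have used the ingredients of this proof. In [2], Chatelin and Miranker treated aggregation as a Galerkin method, and our observation is a form of the standard Galerkin condition. In [3], Parr *et al.* split the residual of a linear fixed-point approximation into a reward error and a feature error, by expanding it and canceling terms. These errors correspond to $R_1$ and $R_2$. The closest work is [4], where Bertsekas wrote the aggregate equation in the fixed-point form used below and noted its contraction property. Our contribution is to derive the results of [1] directly from that form.

It was left open in [1] whether the safeguard is needed, and we show that it is. Convergence difficulties are known for aggregation methods that compute stationary distributions [5], and for approximate value iteration with unsuitable state weights [6]. We know of no earlier divergent example for the adaptive method of [1].

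Section II collects notation. Sections III and IV prove 1)–3). Sections V and VI treat two groups and average cost. Section VII, which is independent of those two sections, proves 4) and gives the divergent example.

## II. Residuals and Successive Approximation

Let $e$ be the vector of all ones, and write

$$\|x\|=\max_i|x(i)|,\qquad F(x)=\max_i x(i)-\min_i x(i).$$

We call a matrix $A$, square or not, *stochastic* if it is nonnegative and its rows sum to 1. Each coordinate of $Ax$ is then an average of coordinates of $x$, so

$$\|Ax\|\le\|x\|,\qquad F(Ax)\le F(x). \tag{2}$$

Denote the residual of $J$ by $D(J)=T(J)-J$. From (1),

$$D(T(J))=\alpha P\,D(J). \tag{3}$$

Since $J^*-J=D(J)+\alpha P(J^*-J)$, we also have

$$\|J^*-J\|\le \|D(J)\|/(1-\alpha). \tag{4}$$

## III. The Error of an Aggregation Step

Fix $J$ and put $r=D(J)$. Let $Q$ and $W$ be any matrices with $QW=I$, where $W$ has $n$ rows, and put $\Pi=WQ$. The aggregation step of [1] replaces $J$ with

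$$J_1=J+Wy,\qquad\text{where } y=Qr+\alpha QPWy. \tag{5}$$

We introduce the vector

$$z=T(J_1)-J=r+\alpha PWy. \tag{6}$$

*Lemma 1:* For every solution $y$ of (5),

$$D(J_1)=z-\Pi z=R_1+R_2, \tag{7}$$

where $R_1=(I-\Pi)r$ and $R_2=\alpha(I-\Pi)PWy$.

*Proof:* Equation (5) says that $y=Qz$, so $J_1-J=\Pi z$. Subtract this from (6). Q.E.D.

Equation (7) is the error equation [1, (18)], for general $Q$ and $W$.

## IV. Aggregate Groups Formed from the Residual

Given a partition of the states into nonempty groups, let the columns of $W$ be the indicator vectors of the groups, and let $Qx$ list the averages of $x$ over the groups. Both matrices are stochastic, and $QW=I$. The matrix $\Pi$ replaces each coordinate of a vector with the average over its group.

The adaptive rule of [1] cuts $[\min_i r(i),\max_i r(i)]$ into $m$ intervals of length

$$L=F(r)/m,$$

each closed on the left, with only the last closed on the right. States whose residuals fall in the same interval form a group. Empty groups are discarded, and if $F(r)=0$ there is a single group.

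*Theorem 1:* Let $P$ be any stochastic matrix, let $\alpha\in(0,1)$ and $m\ge2$, and form the groups by the adaptive rule. Put $\kappa=\max\{1,\,2-4/n\}$, so that $\kappa<2$. Then:

a) Equation (5) has a unique solution, and $D(J_1)=R_1+R_2$.

b) $F(R_1)\le(\kappa/m)F(r)$.

c) If $P$ maps the range of $W$ into itself, then $R_2=0$, and

$$F(D(J_1))\le\frac{\kappa}{m}F(r),\qquad F(D(T(J_1)))\le\frac{\alpha\kappa}{m}F(r). \tag{8}$$

*Proof:*

a) By (2), the map $y\mapsto Qr+\alpha QPWy$ is a contraction, so it has exactly one fixed point. Lemma 1 gives the rest.

b) Let state $i$ lie in a group of $a$ states. Then $R_1(i)$ is the average of the $a$ differences $r(i)-r(l)$, with $l$ in that group. Each has magnitude at most $L$, and one is zero. Hence

$$|R_1(i)|\le(1-1/a)L,$$

which already gives the factor $2/m$. If $i$ and $j$ lie in different groups, of sizes $a$ and $b$, then $1/a+1/b\ge4/(a+b)\ge4/n$, so $R_1(i)-R_1(j)\le(2-4/n)L$. If they lie in the same group, then $R_1(i)-R_1(j)=r(i)-r(j)\le L$.

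c) The vector $PWy$ is constant on each group, so $\Pi$ fixes it and $R_2=0$. Now (8) follows from a), b), (2), and (3). Q.E.D.

Part b) contains the refined estimate [1, (30)], which has $2k/(k+1)$ in place of $\kappa$, with $k=\lfloor n/2\rfloor$. Indeed, $\kappa\le2k/(k+1)$ whenever $k\ge1$ and $n\le2k+2$, while $R_1=0$ for $n\le2$.

*Example 1:* $P$ is block diagonal, and each group is a union of blocks.

Here $PW=W$, so (8) holds. This covers chains without transient states when the groups are unions of ergodic classes.

*Example 2:* $P=I$.

Now (8) holds at every step, so each iteration $J\mapsto T(J_1)$ multiplies the span of the residual by at most $\alpha\kappa/m<2\alpha/m$. If the groups are instead held fixed, (3) and (7) show that the residual after $t\ge1$ iterations is $\alpha^t(I-\Pi)r$. The rate is then exactly $\alpha$, unless $r$ is constant on each group. This is the separation between adaptive and fixed groups announced in [1].

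## V. The Second Error Term with Two Groups

Suppose there are exactly two groups, and write $\bar x_1,\bar x_2$ for the averages of a vector $x$ over them. Let $w_1$ be the indicator vector of the first group, and put $p=Pw_1$ and $\Delta=y_1-y_2$. Then $Wy=y_2e+\Delta w_1$, so

$$z=r+\alpha y_2e+\alpha\Delta p.$$

Subtracting the two coordinates of $y=Qz$ gives $\Delta=\bar r_1-\bar r_2+\alpha\Delta(\bar p_1-\bar p_2)$. Since $(I-\Pi)e=0$, we obtain

$$R_2=\frac{\alpha(\bar r_1-\bar r_2)}{1-\alpha(\bar p_1-\bar p_2)}\,(I-\Pi)p. \tag{9}$$

The denominator is positive because the coordinates of $p$ lie in $[0,1]$.

In the notation of [1], $p(i)$ equals $1-b_i$ on the first group and $c_i$ on the second, with averages $1-b$ and $c$. The denominator is thus $1-\alpha+\alpha(b+c)$, and $(I-\Pi)p$ has coordinates $b-b_i$ and $c_i-c$. So (9) is the formula [1, (47)–(48)], with the sign on the second group as in [1, (46)]. No eigenvectors are needed, and $b=0$ is not a separate case.

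## VI. The Average Cost Case

For average cost problems, [1] replaces $g$ and $\alpha P$ with

$$g_A=(I-ee_1^{\mathrm T})g,\qquad P_A=(I-ee_1^{\mathrm T})P,$$

where $e_1$ is the first coordinate vector. The proof of Lemma 1 uses no property of $\alpha P$, and that of Theorem 1 b) uses only that $r$ varies by at most $L$ within each group. Both therefore carry over. What remains is the solvability of the aggregate equation, which is the subject of [1, Lemma 3].

The proof given there relies on the equality $(QPW)^k=QP^kW$, which can fail. For the deterministic chain $3\to2\to1\to1$ with groups $\{1\}$ and $\{2,3\}$, the $(2,2)$ entry of $(QPW)^2$ is $1/4$, while that of $QP^2W$ is 0. An inequality is enough, however, when combined with Markov's classical positive-column argument (see [7]). It also removes the requirement in [1] that state 1 form a group by itself.

*Lemma 2:* Suppose that 1 is a simple eigenvalue of $P$ and that all other eigenvalues have modulus less than 1. Then, for every partition, $M=QP_AW$ has spectral radius less than 1.

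*Proof:* The powers of $P$ converge to a stochastic matrix with identical rows. Hence, for some $k\ge1$, the matrix $P^k$ has a positive column, and so does $QP^kW$. Put $P_a=QPW$. Since $\Pi\ge I/n$ entrywise,

$$P_a^k=QP(\Pi P)^{k-1}W\ge n^{1-k}QP^kW.$$

Thus some column $j$ of $P_a^k$ has all its entries at least $\delta$, for some $\delta\in(0,1)$. We can then write $P_a^kx=\delta x(j)e+(1-\delta)Ax$ with $A$ stochastic. By (2), $F(P_a^kx)\le(1-\delta)F(x)$, and so $F(P_a^tx)\to0$ as $t\to\infty$, for every $x$.

Finally, $Me=0$, and $Mx-P_ax$ is always a multiple of $e$. Therefore $M^{t+1}x=MP_a^tx$. This tends to zero, because $P_a^tx$ is within $F(P_a^tx)$ of a multiple of $e$. Hence $M^t\to0$. Q.E.D.

## VII. Convergence of the Iterative Algorithm

Each iteration of the algorithm replaces $J$ either with $T(J)$, or with $T(J_1)$ after an adaptive aggregation step. The safeguard [1, (64)] is the following condition, for a fixed $\beta\in(0,1)$.

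*Safeguard:* At the start of each aggregation step after the first, $F(D(J))$ is at most $\beta$ times its value at the start of the preceding aggregation step.

Both implementations in [1, Section VII] satisfy this condition. We assume nothing else about the schedule.

*Theorem 2:* Let $P$ be any stochastic matrix and let $\alpha\in(0,1)$. Under the safeguard, the iterates converge to $J^*$ from every starting vector. In particular, for every $\epsilon>0$, the stopping test $F(D(J))<\epsilon$ is met after finitely many iterations.

*Proof:* At an aggregation step we have $z=r+\alpha P\Pi z$, so $F(z)\le F(r)+\alpha F(z)$ by (2). The coordinates of $\Pi z$ lie between the extreme coordinates of $z$, so (7) gives

$$\|D(J_1)\|\le F(z)\le F(r)/(1-\alpha). \tag{10}$$

If no aggregation step occurs, the residual tends to zero by (3). Otherwise, let $\phi$ be the value of $F(r)$ at the first one. After the $k$th aggregation step and $s$ subsequent applications of $T$, the safeguard, (3), and (10) give

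$$\|D(J)\|\le\alpha^s\beta^{k-1}\phi/(1-\alpha).$$

No pair $(k,s)$ occurs twice, so $k+s\to\infty$ and the residual again tends to zero. Now apply (4). Q.E.D.

*Example 3:* Divergence without the safeguard.

Fix any $m\ge2$ and $k\ge1$, and consider the iteration $J\mapsto T^k(J_1)$. Choose $\lambda\in(0,1)$ so close to 1 that $1-\lambda<1/m$ and $2\lambda^{k-1}>1$. Let

$$P=\begin{bmatrix}1&0&0&0\\1-\lambda&\lambda&0&0\\0&1&0&0\\0&1&0&0\end{bmatrix},\qquad g=\begin{bmatrix}0\\\lambda\\1\\1\end{bmatrix}.$$

Then $Px=x(2)g$ whenever $x(1)=0$.

Suppose that $r=cg$ with $c\ne0$, as is the case at $J=0$. For either sign of $c$, the adaptive rule produces the groups $\{1\}$ and $\{2,3,4\}$. The average of $g$ over the latter is $\mu=(2+\lambda)/3$. Substitution shows that (5) and (6) are solved by

$$y=\frac{c}{1-\alpha\mu}\begin{bmatrix}0\\\mu\end{bmatrix},\qquad z=\frac{c}{1-\alpha\mu}\,g.$$

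By (7), the first two coordinates of $D(J_1)$ are $0$ and $c(\lambda-\mu)/(1-\alpha\mu)$. By (3),

$$D(T^k(J_1))=\rho\,r,\qquad \rho=\alpha^k\lambda^{k-1}\frac{\lambda-\mu}{1-\alpha\mu}. \tag{11}$$

Starting from $J=0$, the residual after $t$ iterations is therefore $\rho^tg$.

As $\alpha\to1$, we have $\rho\to-2\lambda^{k-1}<-1$. Hence the iterates are unbounded for all $\alpha$ sufficiently near 1. For instance, $\alpha=0.99$, $k=3$, and $m=3$ or $6$ are settings used in the experiments of [1]. With $\lambda=0.9$ they give $\rho\approx-1.22$.

## VIII. Conclusion

An aggregation step splits the vector $z=T(J_1)-J$ into its group averages, which form the correction, and its deviations from those averages, which form the new residual. The discounted results of [1] listed in Section I follow from this fact and elementary properties of averages. Example 3 shows that no choice of $m\ge2$ and of a fixed number of successive approximation steps can replace the safeguard on all problems.
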